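# Constrained Best Approximation in Hilbert Space: One Equation at a Time

Claude

*Autonomous unpublished manuscript*

Chui, Deutsch, and Ward showed that a best approximation from a closed convex cone in a real Hilbert space, subject to finitely many feasible continuous linear equations, is the best approximation to a perturbed point from a certain subcone. We give a short proof, valid for every closed convex set, in which the equations are removed one at a time by the intermediate value theorem. It uses no separation theorem, duality theory, or compactness argument. The subcones are then identified for positive, increasing, and convex functions, and infinitely many equations are treated under a closedness assumption.

## 1. Introduction

Shape-preserving interpolation leads to the extremal problem

$$\min\{\|x-c\| \mid c\in K\},\qquad K=C\cap A^{-1}(d).$$

Here $C$ is a closed convex cone in a real Hilbert space $X$, $A$ is a bounded linear operator from $X$ into a finite-dimensional Hilbert space $Y$, and $d\in AC$. Let $F$ be the smallest face of $AC$ containing $d$, and let $C_F=C\cap A^{-1}(F)$. The main theorem of Chui, Deutsch, and Ward [4, Theorem 2.6], which contains [4, Theorem 2.3], identifies the solution as

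$$P_K(x)=P_{C_F}(x+A^*y),$$

where $y$ is any solution of $A[P_{C_F}(x+A^*y)]=d$. The difficulty is to show that this equation has a solution. Our purpose is to give a simpler proof of the theorem, including this existence assertion, for all $d\in AC$.

The theorem grew out of [3, 10, 11]. Its proof in [4] rests on the theory of the conical hull intersection property (CHIP) from [3], a reduction to the subspace $\overline{C-C}$, and a separation argument which places $d$ in the relative interior $\operatorname{ri}F$. Deutsch, Li, and Ward [6] extended it to closed convex sets; see also [5, Chapter 10]. Related results in optimization are obtained by facial reduction and Fenchel duality [1, 2, 9].

The shortest earlier route known to us uses the convex function $v(z)=\min\{\|x-c\|^2\mid c\in C,\ Ac=z\}$ on $F$. One shows that $d\in\operatorname{ri}F$ and quotes the existence of a subgradient there [12, Theorem 23.4]. But $2y$ is a subgradient of $v$ at $d$ exactly when $y$ solves the equation above, so this quotation contains the difficulty. To complete the argument, one must construct a supporting hyperplane to the epigraph of $v$ and show that it is not vertical. Penalty proofs of multiplier rules, such as [8], avoid separation. They require instead a sequence of auxiliary problems, a bound on the approximate multipliers, and a passage to the limit.

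The proof below has none of these steps. For a single equation $\langle a,c\rangle=\beta$, we move $x$ along the line $x+ta$ until its projection satisfies the equation. The inequality defining a nearest point, together with the intermediate value theorem, shows that this must happen if the convex set has points on both sides of the hyperplane. A reflection property of $C_F$ allows the step to be repeated.

The ingredients have precedents. The description of the face generated by a point is well known; see [7] and [13, Corollary 1]. The scalar equation for one hyperplane is a standard computational device; Wu and Ding [14] give references and intervals on which a sign change occurs. Proceeding one dimension at a time is familiar from the proof of the Hahn–Banach theorem. Our contribution is to combine these ideas into a complete proof, which we have not found in the literature. The theorem itself, also for convex sets, is known.

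Section 2 contains the whole proof (Theorem 2.4). The other two sections are supplements. Section 3 derives the characterizations in [4] for positive, increasing, and convex functions. Section 4 allows $Y$ to be infinite-dimensional when a certain subspace is closed, and so recovers [4, Theorem 4.7].

## 2. Best Approximation under Finitely Many Equations

Let $X$ and $Y$ be real Hilbert spaces, $A\colon X\to Y$ a bounded linear operator, $C\subset X$ a closed convex set, $d\in AC$, and $K=C\cap A^{-1}(d)$. We take one fact from approximation theory: if $D\subset X$ is nonempty, closed, and convex, then each $x\in X$ has a unique nearest point $P_D(x)$ in $D$, and $P_D$ is continuous (see, e.g., [5]).

**Lemma 2.1.** *Let $D\subset X$ be nonempty, closed, and convex. Let $h(c)=\langle a,c\rangle-\beta$, where $a\in X$ and $\beta\in\mathbb R$, and let $H=h^{-1}(0)$. Suppose that $h$ either vanishes identically on $D$ or takes both signs on $D$. Then for each $x\in X$ there is a $t\in\mathbb R$ such that*

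$$P_{D\cap H}(x)=P_D(x+ta).$$

*Proof.* Put $p_t=P_D(x+ta)$. Expanding $\|x+ta-p_t\|^2\le\|x+ta-c\|^2$ gives

$$\|x-p_t\|^2-2t\,h(p_t)\le\|x-c\|^2-2t\,h(c)\qquad(c\in D).\tag{2.1.1}$$

If $h(p_t)=0$ for some $t$, then (2.1.1) for $c\in D\cap H$ says that $p_t=P_{D\cap H}(x)$.

Otherwise the continuous function $t\mapsto h(p_t)$ has constant sign. Replacing $(a,\beta)$ by $(-a,-\beta)$ if necessary, we may take it to be negative. By hypothesis, $h(c)>0$ for some $c\in D$. As $t\to+\infty$, the right side of (2.1.1) tends to $-\infty$ while the left side stays nonnegative, a contradiction. ∎

A *face*, or convex extremal subset, of a convex set $S$ is a convex set $E\subset S$ such that $u,v\in E$ whenever $u,v\in S$, $0<\lambda<1$, and $\lambda u+(1-\lambda)v\in E$.

**Definition 2.2.** Let $F$ be the smallest face of $AC$ containing $d$, and set

$$C_F=C\cap A^{-1}(F),\qquad T=\{s(z-d)\mid s>0,\ z\in AC\},\qquad V=T\cap(-T).$$

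Since $AC-d$ is convex and contains $0$, $T$ is a convex cone and $V$ is a linear subspace.

**Lemma 2.3.** *We have $C_F=C\cap A^{-1}(d+V)$. Moreover, for each $c\in C_F$ there are $c'\in C_F$ and $\varepsilon>0$ such that*

$$Ac'-d=-\varepsilon(Ac-d).\tag{2.3.1}$$

*Proof.* The set $E=AC\cap(d+V)$ is convex and contains $d$. If $w=\lambda u+(1-\lambda)v\in E$ with $u,v\in AC$ and $0<\lambda<1$, then $u-d\in T$ and

$$\lambda(d-u)=(1-\lambda)(v-d)+(d-w)\in T.$$

Thus $u\in E$, and likewise $v\in E$. So $E$ is a face, and $F\subset E$.

If $z\in E$, then $d-z\in T$. That is, $z'-d=-\varepsilon(z-d)$ for some $z'\in AC$ and $\varepsilon>0$. Since $(\varepsilon z+z')/(1+\varepsilon)=d\in F$, both $z$ and $z'$ lie in $F$. Hence $E=F$. Taking $z=Ac$ and choosing $c'\in C$ with $Ac'=z'$ gives (2.3.1). ∎

We can now prove the main theorem.

**Theorem 2.4.** *Let $Y$ be finite-dimensional. Then $C_F$ is closed and convex, and for each $x\in X$ the equation*

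$$A[P_{C_F}(x+A^*y)]=d\tag{2.4.1}$$

*has a solution $y\in Y$. Every solution satisfies*

$$P_K(x)=P_{C_F}(x+A^*y).\tag{2.4.2}$$

*If $d\in\operatorname{ri}AC$, then $C_F=C$. If $C$ is a cone, then $C_F$ is the subcone $C\cap A^{-1}(V)$.*

*Proof.* The subspace $V$ is closed, so $C_F$ is closed and convex by Lemma 2.3. Let $e_1,\dots,e_n$ be a basis of $Y$, and put

$$h_j(c)=\langle e_j,Ac-d\rangle,\qquad D_j=\{c\in C_F\mid h_1(c)=\dots=h_j(c)=0\}.$$

Then $C_F=D_0\supset D_1\supset\dots\supset D_n=K$. If $c\in D_{j-1}$, the point $c'$ of (2.3.1) also lies in $D_{j-1}$, and $h_j(c')=-\varepsilon h_j(c)$. Thus $h_j$ either vanishes identically or takes both signs on $D_{j-1}$. Applying Lemma 2.1 with $a=A^*e_j$ for $j=n,\dots,1$, each time to the point already perturbed, we get

$$P_{D_n}(x)=P_{D_{n-1}}(x+t_nA^*e_n)=\dots=P_{D_0}\Big(x+\sum_{j=1}^n t_jA^*e_j\Big).\tag{2.4.3}$$

This point belongs to $K$, so $y=\sum t_je_j$ solves (2.4.1).

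For any $y\in Y$ we have

$$\|x+A^*y-c\|^2=\|x-c\|^2-2\langle y,Ac-d\rangle+\gamma,\tag{2.4.4}$$

with $\gamma$ independent of $c$. If $y$ solves (2.4.1), then $P_{C_F}(x+A^*y)$ lies in $K$ and minimizes the left side over $K\subset C_F$. The inner product vanishes on $K$, and (2.4.2) follows.

If $d\in\operatorname{ri}AC$ and $z\in AC$, then $d-\varepsilon(z-d)\in AC$ for small $\varepsilon>0$. So $AC\subset d+V$, and $C_F=C$. If $C$ is a cone, then $0,2d\in AC$, so $d\in V$ and $d+V=V$. ∎

## 3. The Cones of Positive, Increasing, and Convex Functions

In this section $C$ is a closed convex cone, $Y=\mathbb R^n$, and

$$Ac=(\langle c,x_1\rangle,\dots,\langle c,x_n\rangle)$$

for given $x_1,\dots,x_n\in X$. Thus $A^*\alpha=\sum\alpha_ix_i$. As before, $d\in AC$. To apply Theorem 2.4 we need only identify $C_F$. Call $u\in C$ a *summand* if $k-u\in C$ for some $k\in K$.

**Lemma 3.1.** *Let $G$ be a face of $C$ containing $K$. Then $C_F\subset G$. Equality holds if every $z\in X$ orthogonal to all summands is orthogonal to $G$.*

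*Proof.* If $c\in C_F$, then (2.3.1) gives $(\varepsilon c+c')/(1+\varepsilon)\in K\subset G$. Hence $c\in G$.

If $u$ is a summand, then $k\pm u\in C$ for some $k\in K$, so $Au\in V$. For $w\in V^\perp$, the vector $A^*w$ is therefore orthogonal to all summands. Under the stated condition it is orthogonal to $G$. Thus $AG\subset V^{\perp\perp}=V$, and $G\subset C\cap A^{-1}(V)=C_F$. ∎

The sets $\Omega$ below come from [4, 10]. The second example adapts the calculation in [4, Lemma 3.5].

### Example (Positive Functions)

Let $X=L_2(\mu)$ be separable and $C=\{g\in X\mid g\ge0\text{ a.e.}\}$. Choose a countable dense subset $\tilde K$ of $K$, and put

$$\Omega=\bigcup_{k\in\tilde K}\{k>0\},\qquad C_\Omega=\{g\in C\mid g=0\text{ a.e. off }\Omega\}.$$

Then $C_\Omega$ is a closed face of $C$ containing $\tilde K$, and hence $K$.

Suppose that $z$ is orthogonal to the summands $k\chi_{\{z>0\}}$ and $k\chi_{\{z<0\}}$ for all $k\in\tilde K$. Then $zk=0$ a.e. for each such $k$, so $z=0$ a.e. on $\Omega$. By Lemma 3.1, $C_F=C_\Omega$.

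These summands lie in $C_\Omega$, so we have also shown that $z\perp C_\Omega$ if and only if $z=0$ a.e. on $\Omega$. Pointwise minimization gives $P_{C_\Omega}(f)=f_+\chi_\Omega$.

### Example (Increasing and Convex Functions)

Let $I=(a,b)$ be bounded and $X=L_2(I)$. Let $C$ consist of the increasing functions ($N=1$) or the convex functions ($N=2$) in $X$. Thus $g\in X$ belongs to $C$ exactly when its $N$th distributional derivative is a nonnegative, locally finite measure $\mu_g$ on $I$. With the closure taken in $I$, put

$$\Omega=\overline{\bigcup_{k\in K}\operatorname{supp}\mu_k},\qquad C_\Omega=\{g\in C\mid\mu_g(I\setminus\Omega)=0\}.$$

Since $g\mapsto\mu_g$ is additive and positively homogeneous, $C_\Omega$ is a face of $C$. It contains $K$.

Fix $m\in I$. Reading $(t-s)_+^0$ as $1$ for $t\ge s$ and $0$ otherwise, define

$$\varphi_s(t)=\begin{cases}(t-s)_+^{N-1},&s>m,\\ (t-s)_+^{N-1}-(t-s)^{N-1},&s\le m.\end{cases}$$

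For $g\in C$, taken right-continuous, Taylor's formula at $m$ reads

$$g(t)=q(t)+\int_I\varphi_s(t)\,d\mu_g(s),$$

where $q$ is a polynomial of degree less than $N$. For fixed $t$ the integrand does not change sign. Hence $\int_I|\varphi_s(t)|\,d\mu_g(s)=|g(t)-q(t)|$, which is square integrable in $t$.

Now let $z$ be orthogonal to all summands. Polynomials of degree less than $N$ are summands, so Fubini's theorem gives, for all $g\in C$,

$$\langle z,g\rangle=\int_I Z\,d\mu_g,\qquad Z(s):=\langle z,\varphi_s\rangle=\int_s^b z(t)(t-s)^{N-1}\,dt.\tag{$*$}$$

For $k\in K$ and a compact interval $J\subset I$, the function $u(t)=\int_J\varphi_s(t)\,d\mu_k(s)$ is bounded, and its $N$th derivative is $\mu_k|_J$. So $u$ and $k-u$ lie in $C$, and $(*)$ yields $\int_JZ\,d\mu_k=0$. Since $Z$ is continuous and $J$ is arbitrary, $Z$ vanishes on each $\operatorname{supp}\mu_k$, and therefore on $\Omega$. By $(*)$, $z\perp C_\Omega$. Lemma 3.1 again gives $C_F=C_\Omega$.

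The following theorem collects the characterizations of [4, Theorems 3.2, 3.4, and 3.7].

**Theorem 3.2.** *For each of the three cones above and each $x\in X$, the equations*

$$\Big\langle P_{C_\Omega}\Big(x+\sum_{i=1}^n\alpha_ix_i\Big),x_j\Big\rangle=d_j\qquad(j=1,\dots,n)$$

*have a solution $\alpha\in\mathbb R^n$. Every solution satisfies $P_K(x)=P_{C_\Omega}(x+\sum\alpha_ix_i)$. If the functionals $\langle\cdot,x_i\rangle$ are linearly independent over $C_\Omega$, then $C_\Omega=C$.*

*Proof.* Since $C_\Omega=C_F$, the first two assertions are Theorem 2.4. Linear independence means that $AC_\Omega$ spans $Y$. As $AC_\Omega\subset V$, it forces $V=Y$, and so $C_F=C$. ∎

*Remarks.* (i) For the positive cone, the first example shows that the last hypothesis is the linear independence of the functions $x_i$ over $\Omega$.

(ii) For convex functions, $\Omega$ is written in [4] as a union over a countable dense subset of $K$, with no closure. The resulting cone is a face of $C$ contained in our $C_\Omega$. The projection onto it is defined on all of $X$ only if it is closed. In that case it contains $K$, and so coincides with our cone by Lemma 3.1.

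## 4. Best Approximation under Infinitely Many Equations

We return to a closed convex set $C$ and let $Y$ be any real Hilbert space. Here we use two further tools: the uniform boundedness principle and the weak compactness of closed balls. The closedness hypothesis is of a kind familiar from convex duality theory.

**Theorem 4.1.** *Suppose that the subspace $V$ of Definition 2.2 is closed. Then $C_F$ is closed and convex. For each $x\in X$, equation (2.4.1) has a solution, and every solution satisfies (2.4.2). In particular, this holds with $C_F=C$ when $d\in\operatorname{int}AC$.*

*Proof.* If $d\in\operatorname{int}AC$, then $V=Y$. In view of Lemma 2.3 and (2.4.4), only the existence of a solution remains to be shown.

For each finite-dimensional subspace $W$ of $V$, put

$$K_W=\{c\in C_F\mid Ac-d\perp W\},\qquad p_W=P_{K_W}(x).$$

The argument for (2.4.3), applied to a basis of $W$, gives a $y_W\in W$ with $p_W=P_{C_F}(x+A^*y_W)$. Since $Ap_W-d\perp y_W$, (2.4.4) yields

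$$\|x-p_W\|^2+2\langle y_W,Ac-d\rangle\le\|x-c\|^2\qquad(c\in C_F).\tag{4.1.1}$$

Taking $c\in K$ shows that the $p_W$ are bounded. Each $v\in V$ is a positive multiple of $Ac-d$ for some $c\in C_F$, so $\sup_W\langle y_W,v\rangle<\infty$. The same holds for $-v$. Since $V$ is complete, the $y_W$ are bounded.

Direct the subspaces $W$ by inclusion, and let $(p,y)$ be the weak limit of a subnet of $(p_W,y_W)$. The sets $K_W$ are weakly closed and decreasing, so $p$ belongs to all of them. Hence $Ap-d\in V\cap V^\perp=\{0\}$. By weak lower semicontinuity of the norm, (4.1.1) holds with $(p,y)$ in place of $(p_W,y_W)$. By (2.4.4), this says that $p=P_{C_F}(x+A^*y)$. Thus $y$ solves (2.4.1). ∎

*Remark.* The hypothesis on $V$ cannot be omitted. Take $C=X=Y=\ell_2$, $d=0$, and $A(c_j)=(c_j/j)$. Then $C_F=X$, and (2.4.1) reduces to $x+A^*y=0$. For $x=(1/j)$ this has no solution in $\ell_2$.
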